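# Tuning-Free Bilevel Optimization Revisited: A Short Proof and a Logarithm-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Ban, Huang, Ma and Ji introduced two bilevel algorithms, D-TFBO and S-TFBO, whose stepsizes use no problem parameters. Their main theorem gives the single-loop method S-TFBO the rate $\mathcal O(\log^4(T)/T)$, through a case analysis of the times at which three stepsizes cross problem-dependent thresholds. We give a short proof with no thresholds and no cases. One tracking inequality and one descent inequality show that the product of the three accumulated gradient norms is at most a constant times the fourth power of its own logarithm, and is therefore bounded. For the same algorithm under the same assumptions, this yields the stronger rate $\mathcal O(1/T)$. The same tools recover the rate and gradient complexity of D-TFBO.

## 1 Introduction

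In hyperparameter optimization, meta-learning and many related tasks, an objective must be evaluated at the solution of a second optimization problem. Such tasks are modeled by the bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f\big(x,y^*(x)\big),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y). \tag{1}
$$

We take $g$ to be strongly convex in $y$ and make no convexity assumption on $\Phi$.

With stepsizes chosen from the smoothness and strong convexity constants, gradient methods reduce the average squared hypergradient norm at the rate $\mathcal O(1/T)$ [3]. Yang et al. [1] showed that these constants need not be known. Their double-loop method D-TFBO has the rate $\mathcal O(1/T)$ and gradient complexity $\mathcal O(1/\epsilon^2)$. Their main result, [1, Theorem 2], is that the single-loop method S-TFBO has the rate $\mathcal O(\log^4(T)/T)$. Its proof divides the evolution of each of three stepsizes into two stages, and follows the interactions of these stages through eight dedicated lemmas.

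This paper shows that the stages can be dropped, and that the logarithms can be dropped with them. The contributions are as follows.

- We measure the errors of the two inner variables by one weighted vector. It satisfies a single recursion at every iteration, whether or not the stepsizes are small yet. This replaces the stage-by-stage analysis of each variable.
- We close the analysis of S-TFBO with one scalar inequality, $\exp(\Lambda-1)\le D\Lambda^4$. As a result, the squared hypergradient norms are summable, and the gradient complexity improves from $\mathcal O(\epsilon^{-1}\log^4(1/\epsilon))$ to $\mathcal O(1/\epsilon)$. The condition $\alpha_0\ge1$ of [1] is also removed.
- We obtain the guarantees for D-TFBO from the same preliminary lemmas. No lemma of [1] is used. The proofs rely only on the implicit function theorem and the textbook inequalities for smooth and strongly convex functions.

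## 2 Related Work

**Bilevel Optimization.** The regularity estimates for (1) go back to Ghadimi and Wang [2], and we reprove those we need. Analyses with tuned stepsizes commonly follow the errors in the inner problem and in an auxiliary linear system, often through a weighted Lyapunov function [3, 4, 5]. Our error vector is an instance of this idea. A sharper dependence on the condition number for tuned single-loop methods is obtained in [6].

**Adaptive and Tuning-free Algorithms.** The stepsizes of [1] are modeled on AdaGrad-Norm, and its two-stage analysis comes from [7, 8]. For deterministic single-level problems, the accumulated gradient norm is known to stay bounded [7, 8, 9, 10]. The logarithmic sum estimate in our Lemma 1 is standard [7, 11]. So is the device of bounding a quantity in terms of its own logarithm [11, 12], which we apply here to a product of three coupled accumulators. For nonconvex-strongly-concave minimax problems, TiAda [13] attains a deterministic $\mathcal O(1/T)$ rate in a single loop. It uses a different stepsize rule and has no linear system to track.

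**Adaptive and Tuning-free Bilevel Algorithms.** The closest work is [1], to which both algorithms and the coupling of their stepsizes are due. Zhai, Yan and Zhang [14] carry the single-loop design and its two-stage analysis to decentralized problems, again with the rate $\mathcal O(\log^4(T)/T)$. Shi, Xiao and Jiang [15] study a double-loop method on manifolds. Shi et al. [16] use backtracking and inner loops to reach gradient complexity $\widetilde{\mathcal O}(1/\epsilon)$, in our normalization, under a uniform Polyak–Łojasiewicz condition. We know of no earlier analysis of S-TFBO that avoids the stages or the logarithmic factor.

## 3 Algorithm

### 3.1 Standard Bilevel Optimization

Define

$$
R(x,y,v):=\tfrac12v^\top\nabla_y\nabla_yg(x,y)v-v^\top\nabla_yf(x,y),\qquad
\bar\nabla f(x,y,v):=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)v,
$$

and let $v^*(x)$ minimize $R(x,y^*(x),\cdot)$. Under Assumption 1 below, the optimality conditions and the implicit function theorem give

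$$
\nabla_yg\big(x,y^*(x)\big)=0,\quad \nabla_vR\big(x,y^*(x),v^*(x)\big)=0,\quad \bar\nabla f\big(x,y^*(x),v^*(x)\big)=\nabla\Phi(x). \tag{2}
$$

Both methods of [1] maintain estimates of $y^*(x)$ and $v^*(x)$. They start from arbitrary points $x_0,y_0,v_0$ and numbers $\alpha_0,\beta_0,\gamma_0>0$. We call the positive sequences $\alpha,\beta,\gamma$ the *accumulators*.

### 3.2 Double-Loop Tuning-Free Bilevel Optimization: D-TFBO

**Algorithm 1** (D-TFBO [1]). Set $y=y_0$ and $v=v_0$. For $t=0,\dots,T-1$:

1. Reset $\beta=\beta_0$. While $d:=\nabla_yg(x_t,y)$ has $\|d\|^2>1/T$, set $\beta^2\leftarrow\beta^2+\|d\|^2$ and then $y\leftarrow y-d/\beta$. Call the result $\hat y_t$ and the number of steps $P_t$.
2. Reset $\gamma=\gamma_0$. While $d:=\nabla_vR(x_t,\hat y_t,v)$ has $\|d\|^2>1/T$, set $\gamma^2\leftarrow\gamma^2+\|d\|^2$ and then $v\leftarrow v-d/\gamma$. Call the result $\hat v_t$ and the number of steps $Q_t$.
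3. With $h_t:=\bar\nabla f(x_t,\hat y_t,\hat v_t)$, set $\alpha_{t+1}^2=\alpha_t^2+\|h_t\|^2$ and $x_{t+1}=x_t-h_t/\alpha_{t+1}$.

### 3.3 Single-Loop Tuning-Free Bilevel Optimization: S-TFBO

**Algorithm 2** (S-TFBO [1]). Write $\varphi_t:=\max\{\beta_t,\gamma_t\}$. For $t=0,1,2,\dots$, compute

$$
\begin{aligned}
G_t&:=\nabla_yg(x_t,y_t), & \beta_{t+1}^2&=\beta_t^2+\|G_t\|^2, & y_{t+1}&=y_t-\frac{G_t}{\beta_{t+1}},\\
r_t&:=\nabla_vR(x_t,y_t,v_t), & \gamma_{t+1}^2&=\gamma_t^2+\|r_t\|^2, & v_{t+1}&=v_t-\frac{r_t}{\varphi_{t+1}},\\
h_t&:=\bar\nabla f(x_t,y_t,v_t), & \alpha_{t+1}^2&=\alpha_t^2+\|h_t\|^2, & x_{t+1}&=x_t-\frac{h_t}{\alpha_{t+1}\varphi_{t+1}}.
\end{aligned}
$$

These updates do not involve the horizon $T$, so we regard the iterates as an infinite sequence.

## 4 Theoretical Analysis

### 4.1 Technical Challenges

Three features of Algorithm 2 account for the length of the existing analysis.

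- Early stepsizes may be too large for the errors to contract. We do not wait for them to shrink. The second-order terms are kept at every iteration, and their sum is a logarithm of the accumulators.
- The error in $y$ perturbs the update of $v$. Since the stepsize of $v$ never exceeds that of $y$, a fixed weight on the error in $y$ absorbs this perturbation.
- The bound on each accumulator involves the others. In [1] this circle is broken by the a priori estimate $\|v_t\|=\mathcal O(\varphi_{t+1}+\sqrt t)$, which introduces $\log T$. We multiply the three bounds instead, and obtain an inequality in one unknown whose coefficients do not depend on $T$.

### 4.2 Assumptions and Definitions

The assumptions are those of [1]. Vectors carry the Euclidean norm and matrices the operator norm.

**Definition 1.** We call $x$ an *$\epsilon$-accurate stationary point* when $\|\nabla\Phi(x)\|^2\le\epsilon$.

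**Assumption 1.** Both $f$ and $g$ are of class $C^2$, and $g(x,\cdot)$ is $\mu$-strongly convex for every $x$, with $\mu>0$.

**Assumption 2.** The maps $f$, $\nabla f$ and $\nabla g$ have Lipschitz constants $L_{f,0}$, $L_{f,1}$ and $L_{g,1}$. The maps $\nabla_x\nabla_yg$ and $\nabla_y\nabla_yg$ have Lipschitz constant $L_{g,2}$.

**Assumption 3.** The gap $\Delta:=\Phi(x_0)-\inf_x\Phi(x)$ is finite.

Throughout, we write

$$
L:=\max\Big\{L_{g,1},\ L_{f,1}+\frac{L_{g,2}L_{f,0}}{\mu}\Big\},\qquad \kappa:=\frac L\mu\ge1,\qquad L_\Phi:=4L\kappa^2,
$$

$$
\ell(D):=11+2\log D,\qquad S_T:=\sum_{t=0}^{T-1}\|\nabla\Phi(x_t)\|^2 .
$$

The errors of the two inner variables are collected in the vector

$$
u(x,y,v):=\big(\kappa(y-y^*(x)),\ v-v^*(x)\big).
$$

Appendix A outlines the proofs, and Appendices B–D give them in full.

### 4.3 Convergence and Complexity Analysis for Algorithm 1

We begin with the lengths of the sub-loops.

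**Proposition 1.** Under Assumptions 1 and 2, there is a constant $N$, independent of $t$ and $T$, such that $P_t,Q_t\le NT$.

The stopping rules keep the total squared error of the hypergradient estimates bounded. This gives the rate of [1, Theorem 1].

**Theorem 1.** Under Assumptions 1–3, let $c:=\alpha_0+2\Delta+2L_\Phi+16\kappa^4/\alpha_0$. For every $T\ge1$, Algorithm 1 satisfies

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(x_t)\|^2\le\frac{c^2\,\ell(c/\alpha_0)^2}{T}=\mathcal O\Big(\frac1T\Big).
$$

**Corollary 1.** Under Assumptions 1–3, Algorithm 1 reaches an $\epsilon$-accurate stationary point with $T=\mathcal O(1/\epsilon)$, $P_t,Q_t=\mathcal O(1/\epsilon)$, and gradient complexity $\mathcal O(1/\epsilon^2)$.

### 4.4 Convergence and Complexity Analysis for Algorithm 2

Let $u_t:=u(x_t,y_t,v_t)$. All of our estimates are expressed through the quantity

$$
\Lambda_T:=1+\log\frac{\alpha_T\beta_T\gamma_T}{\alpha_0\beta_0\gamma_0}\ \ge1 .
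$$

The constants $E,A,B$ below are given in (6) and do not depend on $T$. The first step bounds the accumulated inner errors.

**Proposition 2.** Under Assumptions 1 and 2, for every $T\ge1$,

$$
2L^2\sum_{t=0}^{T-1}\frac{\|u_t\|^2}{\varphi_{t+1}}\le E\Lambda_T .
$$

The inner errors in turn control the accumulators and the hypergradients.

**Proposition 3.** Under Assumptions 1–3, for every $T\ge1$,

$$
\varphi_T\le A\Lambda_T,\qquad \alpha_T\le AB\Lambda_T^2,\qquad S_T\le A^2B^2\Lambda_T^4 .
$$

An estimate $\Lambda_T=\mathcal O(\log T)$ would now give the factor $\log^4(T)$ of [1]. But the first two bounds show that $\alpha_T\beta_T\gamma_T$, which is exponential in $\Lambda_T$, is at most $A^3B\Lambda_T^4$. Hence $\Lambda_T$ is bounded, and we arrive at the main theorem.

**Theorem 2.** Under Assumptions 1–3, let $\Lambda_*:=\ell\big(A^3B/(\alpha_0\beta_0\gamma_0)\big)$. For every $T\ge1$, Algorithm 2 satisfies $\Lambda_T\le\Lambda_*$ and

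$$
\frac1T\sum_{t=0}^{T}\|\nabla\Phi(x_t)\|^2\le\frac{A^2B^2\Lambda_*^4}{T}=\mathcal O\Big(\frac1T\Big).
$$

In particular, the $\mathcal O(\log^4(T)/T)$ rate of [1, Theorem 2] holds.

**Corollary 2.** Under Assumptions 1–3, Algorithm 2 reaches an $\epsilon$-accurate stationary point with $T=\mathcal O(1/\epsilon)$ and gradient complexity $\mathcal O(1/\epsilon)$. Moreover, $\nabla\Phi(x_t)\to0$, and all three stepsizes stay bounded away from zero.

**Remark 1** (Dependence on the starting point). Our constants involve the initial error $\|u_0\|$, whereas those displayed in [1, Theorem 2] do not involve $y_0$ or $v_0$. Some such dependence is necessary. Every step satisfies

$$
\|x_{t+1}-x_t\|\le\frac1{\beta_1}\le\frac1{\mu\|y_0-y^*(x_0)\|},
$$

so for fixed $T$ we have $S_T/T\to\|\nabla\Phi(x_0)\|^2$ as $\|y_0\|\to\infty$. Unless $x_0$ is stationary, no bound that vanishes as $T\to\infty$ can be uniform in $y_0$. The theorem of [1] must therefore also be read with constants that depend on the starting point.

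## 5 Conclusion

The convergence of S-TFBO follows from one recursion for the inner errors, one descent inequality, and a comparison of an exponential with a polynomial. The argument shows that the method, exactly as proposed in [1], has the same $\mathcal O(1/T)$ rate as its tuned counterparts. We have not optimized the dependence on $\kappa$. Whether it can match that of tuned single-loop methods is left open.

---

# Supplementary material

## A Proof Sketch

Appendix B serves both algorithms. Appendices C and D are independent of each other, so the main theorem needs only B and D.

**Algorithm 1.**

**Step 1:** The accumulator of each sub-loop is bounded, and this limits the length of the sub-loop.

**Step 2:** The stopping rules bound the error term in the descent inequality, which then bounds $\alpha_T$ and $S_T$.

**Algorithm 2.**

**Step 1:** Expanding $\|u_{t+1}\|^2$ and summing bounds the inner errors by a multiple of $\Lambda_T$.

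**Step 2:** This bound and the descent inequality control $\varphi_T$, $\alpha_T$ and $S_T$ by powers of $\Lambda_T$.

**Step 3:** Multiplying the bounds on the accumulators gives $\Lambda_T\le\Lambda_*$.

## B Proofs of Preliminary Lemmas

**Lemma 1.**

(a) If positive numbers $b_t$ satisfy $b_{t+1}^2=b_t^2+\|d_t\|^2$, then $\sum_{t=0}^{T-1}\|d_t\|^2/b_{t+1}^2\le2\log(b_T/b_0)$.

(b) If $\Lambda\ge1$ and $\exp(\Lambda-1)\le D\Lambda^4$, then $\Lambda\le\ell(D)$.

*Proof.* For (a), sum the inequalities $1-b_t^2/b_{t+1}^2\le\log(b_{t+1}^2/b_t^2)$. For (b), the inequality $\log(\Lambda/8)\le\Lambda/8-1$ gives $4\log\Lambda\le\Lambda/2+9/2$. Hence

$$
\Lambda\le1+\log D+4\log\Lambda\le\frac\Lambda2+\frac{11}2+\log D. \qquad\square
$$

**Lemma 2.** Let Assumptions 1 and 2 hold, and write $u=u(x,y,v)$ for arbitrary $x,y,v$.

(a) The maps $y^*$, $v^*$ and $\nabla\Phi$ have Lipschitz constants $\kappa$, $2\kappa^2$ and $L_\Phi$.

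(b) Each of $\|\nabla_yg(x,y)\|^2$, $\|\nabla_vR(x,y,v)\|^2$ and $\|\bar\nabla f(x,y,v)-\nabla\Phi(x)\|^2$ is at most $2L^2\|u\|^2$.

(c) For every $\theta\ge1$,

$$
\big\langle u,\ \big(\theta\kappa\nabla_yg(x,y),\ \nabla_vR(x,y,v)\big)\big\rangle\ge\frac\mu2\|u\|^2 .
$$

*Proof.* Write $z=(x,y)$, and let $F$ be either $\nabla_vR$ or $\bar\nabla f$. Up to sign, $F(z,v)=H(z)v-a(z)$, where $\|H(z)\|\le L_{g,1}$, the map $H$ is $L_{g,2}$-Lipschitz, and $a$ is $L_{f,1}$-Lipschitz. Splitting $H(z)v-H(z')v'$ as $H(z)(v-v')+(H(z)-H(z'))v'$ gives

$$
\|F(z,v)-F(z',v')\|\le L\big(\|z-z'\|+\|v-v'\|\big)\quad\text{whenever }\|v'\|\le L_{f,0}/\mu. \tag{3}
$$

The minimizer $[\nabla_y\nabla_yg(z)]^{-1}\nabla_yf(z)$ of $R(z,\cdot)$ has norm at most $L_{f,0}/\mu$. Thus (3) applies whenever $v'$ is a value of $v^*$.

(a) Take $z=(x,y^*(x))$ and $z'=(x',y^*(x'))$. Strong convexity and (2) give

$$
\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yg(x,y^*(x'))\|=\|\nabla_yg(x,y^*(x'))-\nabla_yg(z')\|\le L\|x-x'\|,
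$$

and so $\|z-z'\|\le2\kappa\|x-x'\|$. Since $R(z,\cdot)$ is also $\mu$-strongly convex, (2) and (3) give

$$
\mu\|v^*(x)-v^*(x')\|\le\|\nabla_vR(z,v^*(x'))-\nabla_vR(z',v^*(x'))\|\le2L\kappa\|x-x'\|.
$$

By (2) and (3) again, $\nabla\Phi$ has Lipschitz constant $L(2\kappa+2\kappa^2)\le L_\Phi$.

(b) Put $e_y=y-y^*(x)$ and $e_v=v-v^*(x)$. By (2), all three vectors vanish at $(x,y^*(x),v^*(x))$. By Assumption 2 and (3), each therefore has norm at most $L(\|e_y\|+\|e_v\|)\le\sqrt2L\|u\|$.

(c) We have $\langle e_y,\nabla_yg(x,y)\rangle\ge\mu\|e_y\|^2$ and

$$
\nabla_vR(x,y,v)=\nabla_y\nabla_yg(x,y)\,e_v+\nabla_vR(x,y,v^*(x)).
$$

By (2) and (3), the last term has norm at most $L\|e_y\|=\mu\kappa\|e_y\|$. As $\theta\ge1$, the inner product in (c) is at least

$$
\mu\big(\kappa^2\|e_y\|^2+\|e_v\|^2-\kappa\|e_y\|\|e_v\|\big)\ge\frac\mu2\|u\|^2. \qquad\square
$$

The next lemma covers both algorithms, with the convention $\varphi_t\equiv1$ for Algorithm 1.

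**Lemma 3.** Under Assumptions 1–3,

$$
\frac{\alpha_T^2+S_T}{\alpha_T\varphi_T}\le\frac{\alpha_0}{\varphi_0}+2\Delta+\frac{2L_\Phi}{\varphi_0^2}\log\frac{\alpha_T}{\alpha_0}+\frac1{\alpha_0}\sum_{t=0}^{T-1}\frac{\|h_t-\nabla\Phi(x_t)\|^2}{\varphi_{t+1}}. \tag{4}
$$

*Proof.* The $L_\Phi$-smoothness of $\Phi$ and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$
\frac{\|h_t\|^2+\|\nabla\Phi(x_t)\|^2}{\alpha_{t+1}\varphi_{t+1}}\le2\big(\Phi(x_t)-\Phi(x_{t+1})\big)+\frac{L_\Phi\|h_t\|^2}{\alpha_{t+1}^2\varphi_{t+1}^2}+\frac{\|h_t-\nabla\Phi(x_t)\|^2}{\alpha_{t+1}\varphi_{t+1}} .
$$

Sum over $t<T$. Since $\alpha_t$ and $\varphi_t$ are nondecreasing, the sum on the left is at least $(\alpha_T^2-\alpha_0^2+S_T)/(\alpha_T\varphi_T)$. By monotonicity and Lemma 1(a), the sum on the right is at most the last three terms of (4). It remains to note that $\alpha_0^2/(\alpha_T\varphi_T)\le\alpha_0/\varphi_0$. $\square$

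## C Proof of Theorem 1

### C.1 Convergence Analysis of Sub-loops (Proof of Proposition 1)

Each sub-loop has the form

$$
d_p=\nabla\psi(z_p),\qquad b_{p+1}^2=b_p^2+\|d_p\|^2,\qquad z_{p+1}=z_p-d_p/b_{p+1},
$$

where $\psi$ is $\mu$-strongly convex and $L$-smooth, and $b_0\in\{\beta_0,\gamma_0\}$. Let $z^*$ minimize $\psi$, and suppose $\|z_0-z^*\|\le\rho$. From $\langle d_p,z_p-z^*\rangle\ge\mu\|z_p-z^*\|^2\ge\|d_p\|^2/(L\kappa)$ we obtain

$$
\|z_{p+1}-z^*\|^2\le\|z_p-z^*\|^2-\frac{2\|d_p\|^2}{L\kappa\,b_{p+1}}+\frac{\|d_p\|^2}{b_{p+1}^2}. \tag{5}
$$

Suppose that the sub-loop makes at least $P$ steps. Put $\lambda:=1+\log(b_P/b_0)$ and $C:=b_0+L\kappa(1+\rho^2)$. Then

$$
b_P\overset{(a)}{\le}b_0+\sum_{p=0}^{P-1}\frac{\|d_p\|^2}{b_{p+1}}\overset{(b)}{\le}b_0+L\kappa\Big(\frac{\rho^2}2+\log\frac{b_P}{b_0}\Big)\le C\lambda,
$$

where (a) holds because $b_{p+1}-b_p=\|d_p\|^2/(b_{p+1}+b_p)$, and (b) sums (5) using Lemma 1(a). Thus $\exp(\lambda-1)=b_P/b_0\le(C/b_0)\lambda^4$, and Lemma 1(b) gives $\lambda\le\ell(C/b_0)$. Every step adds more than $1/T$ to the squared accumulator, so

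$$
P/T\le b_P^2\le C^2\ell(C/b_0)^2 .
$$

In particular, every sub-loop terminates.

It remains to choose $\rho$ independently of $t$ and $T$. For $t\ge1$, the first stopping rule and $\|x_t-x_{t-1}\|\le1$ give $\|\hat y_{t-1}-y^*(x_t)\|\le1/\mu+\kappa$. The second stopping rule and $\mu\|v\|\le\|\nabla_vR(x,y,v)\|+L_{f,0}$ give $\|\hat v_{t-1}\|\le(1+L_{f,0})/\mu$. The minimizer of $R(x,y,\cdot)$ has norm at most $L_{f,0}/\mu$. Hence

$$
\rho:=\|y_0-y^*(x_0)\|+\|v_0\|+\kappa+(1+2L_{f,0})/\mu
$$

works for every sub-loop, including those at $t=0$. $\square$

### C.2 Proof of Theorem 1

Lemma 2(c) with $\theta=1$, the Cauchy–Schwarz inequality and the stopping rules give

$$
\|u(x_t,\hat y_t,\hat v_t)\|^2\le\frac4{\mu^2}\cdot\frac{\kappa^2+1}T\le\frac{8\kappa^2}{\mu^2T}.
$$

By Lemma 2(b), $\|h_t-\nabla\Phi(x_t)\|^2\le16\kappa^4/T$. With $\lambda:=1+\log(\alpha_T/\alpha_0)$, Lemma 3 then yields $\alpha_T^2+S_T\le c\lambda\alpha_T$. This implies $\alpha_T\le c\lambda$, and hence $S_T\le c^2\lambda^2$. Finally, $\exp(\lambda-1)=\alpha_T/\alpha_0\le(c/\alpha_0)\lambda^4$, so $\lambda\le\ell(c/\alpha_0)$ by Lemma 1(b). $\square$

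### C.3 Complexity Analysis of Algorithm 1 (Proof of Corollary 1)

For $T=\lceil c^2\ell(c/\alpha_0)^2/\epsilon\rceil$, Theorem 1 shows that some iterate is $\epsilon$-accurate. By Proposition 1, each outer iteration costs $\mathcal O(T)$ gradient evaluations. The total is $\mathcal O(T^2)=\mathcal O(1/\epsilon^2)$. $\square$

## D Proof of Theorem 2

### D.1 Notation

The constants of Section 4.4 are

$$
\begin{aligned}
K&:=2\kappa^2+10\kappa^4\Big(\frac1{\varphi_0^2}+\frac1{\mu\varphi_0}\Big), & E&:=4L\kappa\big(\|u_0\|^2+2K\big),\\
A&:=\varphi_0+E, & B&:=\frac{\alpha_0}{\varphi_0}+2\Delta+\frac{2L_\Phi}{\varphi_0^2}+\frac E{\alpha_0}.
\end{aligned} \tag{6}
$$

### D.2 The Bound of the Inner Errors (Proof of Proposition 2)

Write $u_{t+1}=u_t-s_t-\delta_t$, where

$$
s_t:=\Big(\frac{\kappa G_t}{\beta_{t+1}},\ \frac{r_t}{\varphi_{t+1}}\Big),\qquad
\delta_t:=\Big(\kappa\big(y^*(x_{t+1})-y^*(x_t)\big),\ v^*(x_{t+1})-v^*(x_t)\Big).
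$$

Here $s_t$ is the step of the inner variables and $\delta_t$ is the movement of their targets. Lemma 2(c) with $\theta=\varphi_{t+1}/\beta_{t+1}\ge1$, and Lemma 2(a), give respectively

$$
2\langle u_t,s_t\rangle\ge\frac{\mu\|u_t\|^2}{\varphi_{t+1}},\qquad \|\delta_t\|^2\le\frac{5\kappa^4\|h_t\|^2}{\alpha_{t+1}^2\varphi_{t+1}^2}. \tag{7}
$$

Therefore, for every $t\ge0$,

$$
\begin{aligned}
\|u_{t+1}\|^2-\|u_t\|^2
&=-2\langle u_t,s_t\rangle-2\langle u_t,\delta_t\rangle+\|s_t+\delta_t\|^2\\
&\overset{(a)}{\le}-\frac{\mu\|u_t\|^2}{2\varphi_{t+1}}+2\|s_t\|^2+\Big(2+\frac{2\varphi_{t+1}}\mu\Big)\|\delta_t\|^2\\
&\overset{(b)}{\le}-\frac{\mu\|u_t\|^2}{2\varphi_{t+1}}+K\Big(\frac{\|G_t\|^2}{\beta_{t+1}^2}+\frac{\|r_t\|^2}{\gamma_{t+1}^2}+\frac{\|h_t\|^2}{\alpha_{t+1}^2}\Big),
\end{aligned}
$$

where (a) combines the first part of (7) with Young's inequality

$$
2|\langle u_t,\delta_t\rangle|\le\frac{\mu}{2\varphi_{t+1}}\|u_t\|^2+\frac{2\varphi_{t+1}}\mu\|\delta_t\|^2,
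$$

and (b) uses the second part of (7), $\kappa\ge1$, and $\varphi_{t+1}\ge\max\{\gamma_{t+1},\varphi_0\}$.

Sum over $t<T$ and apply Lemma 1(a) to each of the three accumulators:

$$
\frac\mu2\sum_{t=0}^{T-1}\frac{\|u_t\|^2}{\varphi_{t+1}}\le\|u_0\|^2+2K(\Lambda_T-1)\le\big(\|u_0\|^2+2K\big)\Lambda_T .
$$

Multiplying by $4L\kappa=4L^2/\mu$ proves the proposition. $\square$

### D.3 The Bounds of $\varphi_T$, $\alpha_T$ and $S_T$ (Proof of Proposition 3)

By Lemma 2(b), both $\beta_T^2$ and $\gamma_T^2$ are at most $\varphi_0^2+2L^2\sum_{t<T}\|u_t\|^2$, and so is their maximum $\varphi_T^2$. Dividing by $\varphi_T$ and using monotonicity and Proposition 2, we get

$$
\varphi_T\le\varphi_0+2L^2\sum_{t=0}^{T-1}\frac{\|u_t\|^2}{\varphi_{t+1}}\le A\Lambda_T .
$$

By Lemma 2(b) and Proposition 2, the sum in (4) is at most $E\Lambda_T$. The right-hand side of (4) is thus at most $B\Lambda_T$, and

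$$
\alpha_T^2+S_T\le B\Lambda_T\,\alpha_T\varphi_T\le AB\Lambda_T^2\,\alpha_T .
$$

Dropping $S_T$ gives $\alpha_T\le AB\Lambda_T^2$. Dropping $\alpha_T^2$ instead and inserting this bound gives $S_T\le A^2B^2\Lambda_T^4$. $\square$

### D.4 Proof of Theorem 2

Since $\beta_T\gamma_T\le\varphi_T^2$, Proposition 3 gives

$$
\exp(\Lambda_T-1)=\frac{\alpha_T\beta_T\gamma_T}{\alpha_0\beta_0\gamma_0}\le\frac{A^3B}{\alpha_0\beta_0\gamma_0}\,\Lambda_T^4 .
$$

By Lemma 1(b), $\Lambda_T\le\Lambda_*$ for every $T$. Inserting this into the bound on $S_T$ and letting $T\to\infty$, we obtain

$$
\sum_{t=0}^{\infty}\|\nabla\Phi(x_t)\|^2\le A^2B^2\Lambda_*^4, \tag{8}
$$

which proves the theorem. $\square$

### D.5 Complexity Analysis of Algorithm 2 (Proof of Corollary 2)

By (8), one of the first $\lceil A^2B^2\Lambda_*^4/\epsilon\rceil$ iterates is $\epsilon$-accurate, and $\nabla\Phi(x_t)\to0$. Each iteration uses a constant number of gradients and Hessian- or Jacobian-vector products, so the complexity is $\mathcal O(1/\epsilon)$. The stepsizes are bounded away from zero because $\beta_t\le\varphi_t\le A\Lambda_*$ and $\alpha_t\le AB\Lambda_*^2$ for all $t$. $\square$
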